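\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Blk}{\mathcal B}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Layerwise Convergence Mechanism for Well-Conditioned Coupling Flows:\\ KL Universality and the Stalling of Greedy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine coupling flows are trained by minimizing the Kullback--Leibler (KL) divergence, yet it has remained open whether well-conditioned blocks can drive this loss to zero. Draxler et al.\ (2024) showed that, when blocks are appended greedily, the gain available from one more block vanishes. They conjectured that the loss vanishes too. We address both questions by inserting near-identity blocks and comparing their first-order gains. First, in every dimension $D\ge2$ and for every target of finite loss, there is a sequence of well-conditioned ReLU coupling blocks along which the loss decreases strictly to zero. No padding, smoothness or log-concavity is needed. Second, greedy training against a slowly moving target reaches the loss of any smooth pilot density with Gaussian tails up to $O(1/n)$ at depth $n$, even with random rotations. Third, greedy training against the fixed Gaussian can stall. For every conditioning bound we construct a planar target and an infinite run in which each block is almost optimal, but which removes an arbitrarily small fraction of the loss.
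\end{abstract}

\section{Introduction}

A normalizing flow transports data to a standard Gaussian through a chain of invertible blocks. The affine coupling block \citep{dinh2017} is a standard choice, and its expressive power has been studied at length. Existing universality theorems nevertheless miss the setting in which it is used. They rely on ill-conditioned blocks or added dimensions, and they measure error in metrics that do not control the KL training loss. Which distributions can be reached with well-conditioned blocks was asked by \citet{koehler2021} and \citet{lee2021}. \citet{draxler2024} proposed to append, one at a time, the well-conditioned block that lowers the loss most. They proved that the attainable improvement tends to zero and conjectured convergence in KL.

Our starting point is an idea of \citet{cheng2026}, developed for the test risk of residual networks. A block inserted at zero initialization leaves the model unchanged but adds tangent directions. If one of them is not orthogonal to the loss gradient, a small step gives a better model, which they call a \emph{jumpboard}. Any training procedure that does at least as well as the jumpboard inherits its gain. A model with no such direction is called \emph{deepest}. A coupling block is a residual block with a very restricted set of tangent directions, and we carry the argument through for it:
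\[
\text{coupling directions}\;\longrightarrow\;\text{jumpboard block}\;\longrightarrow\;\text{convergence in KL}.
\]

We obtain three results. The first settles the universality question: well-conditioned affine couplings are universal in KL, and the flow can be grown so that every new block lowers the loss. The second is a convergent greedy rule with a rate, obtained by letting the target of each block move slowly toward the Gaussian. The third shows that the conjectured convergence fails for nearly optimal greedy steps toward the Gaussian itself. Only the Gaussian admits no improving block, but a flow can approach saturation while its loss stays bounded away from zero.

\section{Related Work}

\citet{teshima2020} proved weak universality of affine couplings. \citet{koehler2021} obtained Wasserstein universality with three ill-conditioned blocks. \citet{lee2021} used well-conditioned blocks, for log-concave targets padded with Gaussian coordinates. \citet{draxler2022} gave a rate for the covariance part of the KL loss. The closest work is \citet{draxler2024}, and Appendix~\ref{app:related} compares the guarantees. Weak convergence of greedy density transformations goes back to \citet{huber1985} and \citet{chen2000}. For additive models in a Hilbert space, \citet{jones1987} proved strong convergence whenever each step attains a fixed fraction of the best gain. Our third result shows that this fails for compositions of coupling blocks.

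Several tools come from elsewhere. We use the isotopy of \citet{moser1965}, and a randomized splitting in the spirit of \citet{campbell2019}. Training successive maps against annealed targets appears in \citet{arbel2021}. Mixing at shrinking scales is due to \citet{depauw2003}, and alternating sawtooth shears were used for this purpose by \citet{drivas2022}.

\section{Notation and Assumptions}

Fix $D\ge2$ and $1\le d\le D-1$; the usual choice is $d=D/2$. Let $\gamma$ be the standard Gaussian density on $\R^D$. For $Q\in SO(D)$ write $Qx=(b,a)\in\R^{D-d}\times\R^d$, and call $b$ passive and $a$ active. A \emph{block} is a map
\[
T(x)=Q^\top\bigl(b,\;s(b)\odot a+t(b)\bigr).
\]
Its conditioners $s>0$ and $t$ are ReLU networks, that is, continuous piecewise linear maps with finitely many pieces. The final factor $Q^\top$ can be absorbed into the next block and does not affect any loss.

The loss of a density $\mu$ is $\Loss(\mu)=\KL(\mu\|\gamma)$. Given a target $p$ and blocks $T_1,T_2,\dots$, put $F_n=T_n\circ\dots\circ T_1$ and $p_n=(F_n)_\#p$. Then $\Loss(p_n)=\KL(p\|(F_n^{-1})_\#\gamma)$ is the training loss of the flow. The \emph{gain} of a block is
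\begin{equation}\label{eq:gain}
G_\mu(T)=\Loss(\mu)-\Loss(T_\#\mu)=\E_\mu\Bigl[\sum_i\log s_i(b)-\tfrac12|T(x)|^2+\tfrac12|x|^2\Bigr].
\end{equation}

\textbf{Assumption 1 (well-conditioned blocks).}
For $L>1$ and $1\le R\le\infty$, the class $\Blk(L,R)$ consists of the blocks whose Jacobian has all singular values in $[1/L,L]$ almost everywhere on $\{|a|\le R\}$. The best available gain is $\Delta_{L,R}(\mu)=\sup_{T\in\Blk(L,R)}G_\mu(T)$.

\citet{draxler2024} ask for $L$-bi-Lipschitz blocks, which read globally is the case $R=\infty$. Some finite radius is needed for universality. Indeed, $(s(b)-s(b'))\odot a$ is unbounded in $a$ unless $s(b)=s(b')$, so a globally Lipschitz block has constant $s$. Flows with constant Jacobian determinant are not universal in KL \citep[Section~4]{draxler2024}. Our positive results allow every finite $R$. Our negative result covers all $R$ simultaneously.

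\textbf{Assumption 2 (finite loss).}
The target satisfies $\Loss(p)<\infty$. Equivalently, it has finite second moment and finite differential entropy. This assumption is necessary. A block in $\Blk(L,R)$ has $s_i\in[1/L,L]$, and it and its inverse grow at most linearly, so it cannot make an infinite loss finite.

A \emph{pilot density} is a smooth positive probability density that equals $\gamma$ outside a compact set.

\section{Main Results}

\begin{theorem}[Layer-by-layer universality in KL]\label{thm:univ}
Let $L>1$ and $R<\infty$, and let $p\ne\gamma$ satisfy Assumption~2. There are blocks $T_1,T_2,\ldots\in\Blk(L,R)$ such that
\[
\Loss(p)>\Loss(p_1)>\Loss(p_2)>\cdots\qquad\text{and}\qquad\Loss(p_n)\to0 .
\]
\end{theorem}

\begin{theorem}[Greedy training against a moving target]\label{thm:anneal}
For every pilot density $q$ there are a constant $C=C(q,d)$ and densities $(\rho_\tau)_{0\le\tau\le1}$, with $\rho_0=q$ and $\rho_1=\gamma$, that have the following property. Let $p$ satisfy Assumption~2, let $R<\infty$, and let $n\ge C(1+R)L/(L-1)$. Suppose that for $k=1,\dots,n$ the block $T_k$ minimizes $\KL(T_\#p_{k-1}\|\rho_{k/n})$ over $T\in\Blk(L,R)$, up to an additive error $n^{-2}$. Then
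\[
\Loss(p_n)\le\KL(p\|q)+\frac{C\,(1+\KL(p\|q))}{n}.
\]
The same bound holds in expectation if the rotations are drawn independently from Haar measure and only the conditioners are optimized. Moreover, the infimum of $\KL(p\|q)$ over pilot densities is zero.
\end{theorem}

The supremum $\Delta_{L,R}$ need not be attained by finite ReLU networks. We therefore measure how greedy a step is by the fraction of this supremum that it achieves.

\begin{theorem}[Greedy training against the Gaussian can stall]\label{thm:stall}
Let $D=2$, $L>1$ and $0<\eta<1$. There are a continuous positive density $p$ satisfying Assumption~2, blocks $T_n\in\Blk(L,\infty)$, and numbers $\eta_n\le\eta$ with $\eta_n\to0$, such that for all $n\ge1$ and all $1\le R\le\infty$,
\[
G_{p_{n-1}}(T_n)\ge\frac{1-\eta_n}{1+2/R}\,\Delta_{L,R}(p_{n-1})>0,
\qquad\text{while}\qquad
\lim_{n\to\infty}\Loss(p_n)\ge(1-\eta)\Loss(p)>0 .
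\]
In particular, $\Delta_{L,R}(p_n)\to0$ although $\Loss(p_n)\not\to0$.
\end{theorem}

For large finite $R$, every block in Theorem~\ref{thm:stall} is as close to optimal as we wish, within a class that can remove the whole loss by Theorem~\ref{thm:univ}. The failure is thus caused by the selection rule. The factor $1+2/R$ disappears if the competing blocks are also required to satisfy $\Lip(t)+2\Lip(s)\le L-1/L$; see \eqref{eq:upper}.

\section{Proof Roadmap}

\textbf{Coupling directions average to any velocity field.}
A single block cannot move its passive coordinates. Integration by parts over the choice of rotation trades the missing motion for shifts and scalings of the active coordinates. Every smooth compactly supported field is therefore an exact average of tangent directions of blocks (Appendix~\ref{app:dir}).

\textbf{A jumpboard keeps pace with the moving target.}
Apply this to the velocity field of $\rho_\tau$. For some rotation, the resulting near-identity block does not increase the divergence from the moving target to first order. The greedy block does at least as well, so
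\[
\KL(p\|q)\xrightarrow{+O(n^{-2})}\KL(p_1\|\rho_{1/n})\xrightarrow{+O(n^{-2})}\cdots\xrightarrow{+O(n^{-2})}\KL(p_n\|\gamma).
\]
This gives Theorem~\ref{thm:anneal} (Appendix~\ref{app:anneal}).

\textbf{The mean absorbs fluctuations of the loss.}
With random rotations, the jumpboard blocks follow a path on which the loss never rises much above its initial value. Adjusting the mean at each step turns this path into a strictly decreasing one. This gives Theorem~\ref{thm:univ} (Appendix~\ref{app:univ}).

\textbf{A slow task hides fast mixing.}
The target in Theorem~\ref{thm:stall} has two features. One is a family of steep, tiny sawteeth along the axes, which we call the \emph{clock}. Well-conditioned blocks can remove it only gradually, and it offers a polynomially small gain at every step. The other feature carries almost all of the loss. Each block works on the clock and also stirs the second feature, at a negligible cost. The stirring moves that feature to fine scales faster than the clock runs down, so it never offers a competitive gain (Appendix~\ref{app:stall}).

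\section{Roles of Depth, Conditioning, and the Objective}

\textbf{Depth.}
Depth supplies the rotations over which the coupling directions are averaged. If $p$ is itself a pilot density, Theorem~\ref{thm:anneal} with $q=p$ gives loss $O(1/n)$. The jumpboard conditioners depend on a single passive coordinate, so one hidden layer suffices for them.

\textbf{Conditioning.}
For such $p$, the same rate is attained using jumpboard blocks alone. By \eqref{eq:jump}, each satisfies $1+|T(x)|\le(1+C/n)(1+|x|)$ and $\|DT(x)-I\|\le C(1+|x|)/n$. On any fixed ball, the condition number of the \emph{whole} flow therefore stays bounded as $n\to\infty$ and the error tends to zero.

\textbf{The objective.}
Theorems~\ref{thm:anneal} and~\ref{thm:stall} use the same class of blocks, and neither retrains an earlier block. With a moving target, each step needs only to preserve a small divergence. With a fixed target, each step must find a divergence that may be almost invisible to a single block.

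\section{Discussion and Conclusion}

Well-conditioned affine couplings are universal in their training loss, under an assumption on the target that is also necessary. Layerwise training converges when its target is annealed. Without annealing, nearly optimal steps do not guarantee convergence, and a small gain from appending a block does not certify a small loss.

The results are at the population level. Theorem~\ref{thm:univ} is an existence statement without a rate. Theorem~\ref{thm:anneal} requires a pilot density, and we have not tracked how its constant depends on the dimension. Theorem~\ref{thm:stall} is planar and uses its tolerance in an essential way. For finite $R$, it does not decide what happens along runs of exact maximizers, when such runs exist.

\begin{thebibliography}{99}\small
\bibitem[Arbel et~al.(2021)]{arbel2021} M.~Arbel, A.~Matthews, and A.~Doucet. Annealed flow transport Monte Carlo. In \emph{ICML}, 2021.
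\bibitem[Campbell(2019)]{campbell2019} E.~Campbell. Random compiler for fast Hamiltonian simulation. \emph{Physical Review Letters}, 123:070503, 2019.
\bibitem[Chen and Gopinath(2000)]{chen2000} S.~Chen and R.~Gopinath. Gaussianization. In \emph{NeurIPS}, 2000.
\bibitem[Cheng et~al.(2026)]{cheng2026} D.~Cheng, Z.~Liu, J.~Sun, F.~Xia, B.~Zhang, D.~Liu, and Y.~Zhang. A qualitative test-risk mechanism for scaling behavior in normalized residual networks. arXiv:2605.08297, 2026.
\bibitem[Depauw(2003)]{depauw2003} N.~Depauw. Non unicit\'e des solutions born\'ees pour un champ de vecteurs BV en dehors d'un hyperplan. \emph{Comptes Rendus Math\'ematique}, 337:249--252, 2003.
\bibitem[Dinh et~al.(2017)]{dinh2017} L.~Dinh, J.~Sohl-Dickstein, and S.~Bengio. Density estimation using Real NVP. In \emph{ICLR}, 2017.
\bibitem[Draxler et~al.(2022)]{draxler2022} F.~Draxler, C.~Schn\"orr, and U.~K\"othe. Whitening convergence rate of coupling-based normalizing flows. In \emph{NeurIPS}, 2022.
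\bibitem[Draxler et~al.(2024)]{draxler2024} F.~Draxler, S.~Wahl, C.~Schn\"orr, and U.~K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. In \emph{ICML}, 2024. arXiv:2402.06578.
\bibitem[Drivas et~al.(2022)]{drivas2022} T.~Drivas, T.~Elgindi, G.~Iyer, and I.-J.~Jeong. Anomalous dissipation in passive scalar transport. \emph{Archive for Rational Mechanics and Analysis}, 243:1151--1180, 2022.
\bibitem[Huber(1985)]{huber1985} P.~Huber. Projection pursuit. \emph{Annals of Statistics}, 13:435--475, 1985.
\bibitem[Jones(1987)]{jones1987} L.~Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. \emph{Annals of Statistics}, 15:880--882, 1987.
\bibitem[Koehler et~al.(2021)]{koehler2021} F.~Koehler, V.~Mehta, and A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. In \emph{ICML}, 2021.
\bibitem[Lee et~al.(2021)]{lee2021} H.~Lee, C.~Pabbaraju, A.~Sevekari, and A.~Risteski. Universal approximation using well-conditioned normalizing flows. In \emph{NeurIPS}, 2021.
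\bibitem[Moser(1965)]{moser1965} J.~Moser. On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294, 1965.
\bibitem[Teshima et~al.(2020)]{teshima2020} T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda, and M.~Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

Table~\ref{tab:related} lists the closest universality results for affine couplings.

\begin{table}[h]
\centering\small
\begin{tabularx}{\textwidth}{lXlll}
\toprule
\textbf{Work} & \textbf{Convergence} & \textbf{Conditioning} & \textbf{Padding} & \textbf{Targets}\\
\midrule
\citet{teshima2020} & weak & uncontrolled & none & general\\
\citet{koehler2021} & Wasserstein & degenerates & none & bounded support\\
\citet{lee2021} & Wasserstein & controlled & Gaussian & log-concave\\
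\citet{draxler2024} & one-block gain & controlled & none & continuous, positive\\
This paper & KL, monotone & controlled & none & all of finite loss\\
\bottomrule
\end{tabularx}
\caption{Universality guarantees for affine coupling flows.}\label{tab:related}
\end{table}

\section{Coupling Directions and Jumpboard Blocks}\label{app:dir}

For $Q\in SO(D)$, let $\theta$ be its first row and $\Pi$ the orthogonal projection onto the span of its last $d$ rows. Thus $\theta\cdot x$ is a passive coordinate and $\Pi\theta=0$. We write $\E_Q$ for the Haar average.

\begin{lemma}[Averaging of coupling directions]\label{lem:avg}
Let $v_\tau(x)$ be a smooth vector field with compact support in $[0,1]\times\R^D$. There are smooth functions $A(\tau,\theta,\beta)\in\R^D$ and $B(\tau,\theta,\beta)\in\R$ such that
\[
w_{\tau,Q}(x)=\Pi\bigl(A(\tau,\theta,\theta\cdot x)+B(\tau,\theta,\theta\cdot x)\,x\bigr)
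\]
satisfies $\E_Qw_{\tau,Q}=v_\tau$ and $\E_Q\dv w_{\tau,Q}=\dv v_\tau$. The functions $A,B$ and their $\beta$-derivatives are $O(1/(1+|\beta|))$, uniformly in $\tau$ and $\theta$.
\end{lemma}

\begin{proof}
We suppress $\tau$.

\paragraph{Step 1: Expand in plane waves.}
Fourier inversion in polar coordinates gives $v(x)=\E_\theta V(\theta,\theta\cdot x)$, where $\theta$ is uniform on the sphere and
\[
V(\theta,\beta)=C_D\operatorname{Re}\int_0^\infty\hat v(r\theta)e^{ir\beta}r^{D-1}\,dr .
\]
Since $\hat v$ is a Schwartz function, $V$ and all its derivatives are bounded. One integration by parts in $r$ shows that they are $O(1/|\beta|)$.

\paragraph{Step 2: Remove the passive component.}
Put $f=\theta\cdot V$ and $P=I-\theta\theta^\top$, so that $V=PV+f\theta$. The divergence theorem on the sphere states that $\E_\theta\nabla^SF=(D-1)\E_\theta[F\theta]$, where $\nabla^S$ is the spherical gradient. For $F(\theta)=f(\theta,\theta\cdot x)$ we have $\nabla^SF=\nabla^Sf+(\partial_\beta f)Px$. Therefore
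\[
v(x)=\E_\theta\Bigl[P\Bigl(V+\frac{\nabla^Sf+(\partial_\beta f)\,x}{D-1}\Bigr)\Bigr].
\]

\paragraph{Step 3: Average over the active subspace.}
We have $\E[\Pi\mid\theta]=\frac d{D-1}P$. So we may take $A=((D-1)V+\nabla^Sf)/d$ and $B=\partial_\beta f/d$. The identity for the divergence follows by differentiating under the average.
\end{proof}

For small $h>0$, let $\tilde A,\tilde B$ be piecewise linear interpolants of $A,B$ in $\beta$, with finitely many knots and uniform error at most $h$. They exist because $A,B$ vanish at infinity, and they inherit the sup and Lipschitz bounds of $A,B$. The \emph{jumpboard block} is
\[
\tilde T_{\tau,Q}(x)=x+h\,\Pi\bigl(\tilde A(\theta\cdot x)+\tilde B(\theta\cdot x)\,x\bigr).
\]
It is a block with rotation $Q$ and scales $s_i=1+h\tilde B$. Since $\Pi\theta=0$, we have $\dv w_{\tau,Q}=dB$. Hence
\begin{equation}\label{eq:jump}
\begin{gathered}
\tilde T(x)=x+hw(x)+O\bigl(h^2(1+|x|)\bigr),\qquad \log\det D\tilde T=h\dv w+O(h^2),\\
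|w(x)|\le C(1+|x|),\qquad \|D\tilde T(x)-I\|\le Ch(1+|a|).
\end{gathered}
\end{equation}
In particular, $\tilde T\in\Blk(L,R)$ whenever $Ch(1+R)\le1-1/L$.

The next statement is the analogue, for $\Blk(L,R)$, of the characterization of the Gaussian in \citet{draxler2024}. Its proof is the jumpboard argument of \citet{cheng2026}.

\begin{corollary}[Only the Gaussian is saturated]\label{cor:sat}
If $0<\Loss(\mu)<\infty$ and $R<\infty$, then $\Delta_{L,R}(\mu)>0$.
\end{corollary}

\begin{proof}
For $v\in C_c^\infty$ we have $\E_\mu[\dv v-x\cdot v]=\int(\mu/\gamma)\dv(\gamma v)$. As $\mu/\gamma$ is not constant, this is positive for some $v$. By Lemma~\ref{lem:avg}, $\E_\mu[\dv w_Q-x\cdot w_Q]>0$ for some $Q$. By \eqref{eq:gain} and \eqref{eq:jump}, the gain of $\tilde T_Q$ is $h$ times this number, plus $O(h^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:anneal}: Moving Target}\label{app:anneal}

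\begin{proof}
We first build the pilot and the path, and then compare each greedy block with a jumpboard.

\paragraph{Step 1: Pilot densities are dense.}
We use the standard variational formulas
\[
\Loss(p)=\sup_{\varphi\in C_c^\infty}\bigl\{\E_p\varphi-(Z_\varphi-1)\bigr\}
=\sup_{\varphi\in C_c^\infty}\bigl\{\E_p\varphi-\log Z_\varphi\bigr\},\qquad Z_\varphi=\E_\gamma e^\varphi .
\]
Along a maximizing sequence for the first formula, the second forces $Z_\varphi-1-\log Z_\varphi\to0$. Thus $Z_\varphi\to1$ and $\E_p\varphi\to\Loss(p)$.

Choose $\chi\in C_c^\infty$ with values in $[0,1]$, equal to one on a ball that carries half of the mass of $\gamma e^\varphi$. There are numbers $\lambda\to0$ for which $q=\gamma e^{\varphi+\lambda\chi}$ has mass one. Then $q$ is a pilot density, and $\KL(p\|q)=\Loss(p)-\E_p[\varphi+\lambda\chi]\to0$.

\paragraph{Step 2: Construct the path.}
Fix a pilot density $q$ and put $q_\sigma=(1-\sigma)\gamma+\sigma q$. The function $q-\gamma$ is smooth, compactly supported and of integral zero. It therefore equals $\dv Y$ for some $Y\in C_c^\infty$. The flow of $-Y/q_\tau$ carries $\gamma$ to $q_\tau$. Its inverse $\Phi_\tau$ is the flow of a smooth compactly supported field $v_\tau$. Define
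\[
\rho^\sigma_\tau=(\Phi_\tau)_\#q_\sigma,\qquad \rho_\tau=\rho^1_\tau .
\]
Then $\rho^\sigma_0=q_\sigma$, $\rho^\sigma_\sigma=\gamma$, and $\partial_\tau\rho^\sigma_\tau+\dv(\rho^\sigma_\tau v_\tau)=0$. The function $\log(\rho^\sigma_\tau/\gamma)$ is smooth and compactly supported in $[0,1]^2\times\R^D$.

\paragraph{Step 3: Expand one jumpboard step.}
With $w_{\tau,Q}$ from Lemma~\ref{lem:avg}, let
\[
\xi^\sigma_{\tau,Q}=\partial_\tau\log\rho^\sigma_\tau+w_{\tau,Q}\cdot\nabla\log\rho^\sigma_\tau+\dv w_{\tau,Q}.
\]
Then $|\xi^\sigma_{\tau,Q}(x)|\le C(1+|x|^2)$. Lemma~\ref{lem:avg} and the continuity equation give $\E_Q\xi^\sigma_{\tau,Q}(x)=0$ for every $x$.

The second derivatives of $\log\rho^\sigma_\tau(x)$ in $(\tau,x)$ are bounded. So Taylor's formula and \eqref{eq:jump} yield
\[
\log\rho^\sigma_{\tau+h}(\tilde Tx)+\log\det D\tilde T(x)-\log\rho^\sigma_\tau(x)=h\,\xi^\sigma_{\tau,Q}(x)+O\bigl(h^2(1+|x|^2)\bigr).
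\]
Integrating against any $\mu$ of finite loss, we obtain
\begin{equation}\label{eq:step}
\KL\bigl((\tilde T_{\tau,Q})_\#\mu\,\|\,\rho^\sigma_{\tau+h}\bigr)=\KL(\mu\|\rho^\sigma_\tau)-h\,\E_\mu\xi^\sigma_{\tau,Q}+O\bigl(h^2(1+\E_\mu|x|^2)\bigr).
\end{equation}
The constants depend only on $q$ and $d$.

\paragraph{Step 4: Compare with the greedy block.}
Take $\sigma=1$, $h=1/n$ and $\tau=(k-1)/n$, and write $K_k=\KL(p_k\|\rho_{k/n})$. The assumption on $n$ places every jumpboard block in $\Blk(L,R)$. The entropy inequality gives
\[
\tfrac14\E_\mu|x|^2\le\KL(\mu\|\rho_\tau)+\log\E_{\rho_\tau}e^{|x|^2/4},
\]
so the error term in \eqref{eq:step} for $\mu=p_{k-1}$ is $O(n^{-2}(1+K_{k-1}))$. Some $Q$ has $\E_{p_{k-1}}\xi^1_{\tau,Q}\ge0$, because the Haar average is zero. The block $T_k$ is at least as good as this jumpboard, up to $n^{-2}$. Hence
\[
1+K_k\le(1+Cn^{-2})(1+K_{k-1}).
\]
For a Haar rotation independent of the past, we compare with the jumpboard that has the same rotation. The inequality then holds in conditional expectation. Iterating from $K_0=\KL(p\|q)$ to $K_n=\Loss(p_n)$ proves both bounds.
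\end{proof}

\section{Proof of Theorem~\ref{thm:univ}: Monotone Growth}\label{app:univ}

\begin{proof}
Let $\bar\mu$ denote the mean of $\mu$, and let $\mathcal S(\mu)$ be the loss of its centered translate. Then
\begin{equation}\label{eq:mean}
\Loss(\mu)=\mathcal S(\mu)+\tfrac12|\bar\mu|^2 .
\end{equation}
Every translation is a block in $\Blk(L,R)$, since its direction can be taken to be active.

\paragraph{Step 1: Make the mean nonzero.}
Corollary~\ref{cor:sat} gives a block with positive gain at $p$. After adding a small constant to its shift $t$, the gain is still positive and the new mean is nonzero.

It now suffices to prove the following claim and iterate it. If $\bar\mu\ne0$ and $E=\Loss(\mu)<\infty$, then finitely many blocks of $\Blk(L,R)$, each with positive gain, lead from $\mu$ to a density with nonzero mean and loss $E/2$.

\paragraph{Step 2: Find a path that stays below $E$.}
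Let $\mu_0$ be the centered translate of $\mu$. Choose $0<\varepsilon<E/4$ with $\Loss(\mu_0)+3\varepsilon\le E$, and a pilot density $q$ with $\KL(\mu_0\|q)\le\varepsilon$. By convexity, $\KL(\mu_0\|q_\sigma)\le\Loss(\mu_0)+\varepsilon$ for all $\sigma\in[0,1]$.

Take $h=1/n$ and independent Haar rotations $Q_i$. Put $\tilde T_i=\tilde T_{(i-1)/n,Q_i}$ and $\mu_i=(\tilde T_i)_\#\mu_{i-1}$. Since $1+|\tilde T_i(x)|\le(1+C/n)(1+|x|)$, the second moments of $\mu_0,\dots,\mu_n$ are bounded independently of $n$. For each $k$, summing \eqref{eq:step} with $\sigma=k/n$ gives
\[
\Loss(\mu_k)=\KL(\mu_0\|q_{k/n})-\frac1n\sum_{i=1}^k\E_{\mu_{i-1}}\xi^{k/n}_{(i-1)/n,Q_i}+O(1/n).
\]
The summands are bounded martingale differences. By Azuma's inequality and a union bound over $k$, all $n$ normalized sums are at most $\varepsilon/2$ in absolute value with probability at least $1-2ne^{-cn}$. For every large $n$ we can therefore fix rotations such that
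\[
\mathcal S(\mu_k)\le\Loss(\mu_k)\le E-\varepsilon\quad(0\le k\le n),\qquad \mathcal S(\mu_n)\le2\varepsilon<E/2 .
\]

\paragraph{Step 3: Make the path monotone.}
Choose levels $E>E_1>\dots>E_{2n}>E-\varepsilon$. Suppose that the current density is a translate of $\mu_{k-1}$, as it is for $k=1$. We apply two blocks.

The first is a translation that puts the mean in the active subspace of $\tilde T_k$ and makes the loss equal to $E_{2k-1}$. This is possible by \eqref{eq:mean}. The result is $\mu_{k-1}$ translated by a vector $z$, and \eqref{eq:mean} gives $|z|\le2\sqrt{2E}$.

The second is $x\mapsto\tilde T_k(x-z)+z+u$, with $u$ in the active subspace. This is again a block. By \eqref{eq:jump} and the bound on $z$, it lies in $\Blk(L,R)$ when $n$ is large. It produces a translate of $\mu_k$. The passive part of the new mean is zero, and the active part can be set freely through $u$. So we can make the loss equal to $E_{2k}$.

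After $2n$ blocks, one more translation lowers the loss to $E/2$. The final mean is nonzero because $\mathcal S(\mu_n)<E/2$. This proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:stall}: Stalling}\label{app:stall}

Write $z=(x,y)\in\R^2$, let $\gamma_1$ be the one-dimensional standard Gaussian density, and put $\kappa=L-1/L$. The construction depends on a large integer $J$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $L$.

In its own coordinates, a block has Jacobian $\left(\begin{smallmatrix}1&0\\ s'a+t'&s\end{smallmatrix}\right)$. If $\varsigma_1\ge\varsigma_2$ are its singular values, comparing determinants and Frobenius norms gives $(s'a+t')^2=(\varsigma_1^2-1)(1-\varsigma_2^2)$. Hence every $T\in\Blk(L,R)$ satisfies
\begin{equation}\label{eq:class}
1/L\le s\le L,\qquad \Lip(t)\le\kappa,\qquad \Lip(s)\le\kappa/R .
\end{equation}
Conversely, a block with $s=1$ and $\Lip(t)\le\kappa$ belongs to $\Blk(L,\infty)$.

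\subsection{The mixing shears}

Set $\Lambda_k=100k^2$, $h_0=e^{-J}$ and $h_k=2h_{k-1}/\Lambda_k$. The sawtooth
\[
\zeta_k(b)=\Lambda_k\operatorname{dist}(b,2h_k\mathbb Z)
\]
has slopes $\pm\Lambda_k$ and range $[0,2h_{k-1}]$. The \emph{level-$k$ coordinates} are $(b,a)=(y,x)$ for odd $k$ and $(b,a)=(x,y)$ for even $k$. In these coordinates, let $S_k(b,a)=(b,a+\zeta_k(b))$.

Fix a $2$-Lipschitz function $\chi:\R^2\to[0,1]$ that is supported in $[2,4]^2$ and equals one on $[2.5,3.5]^2$. Put $H_0(x,y)=\chi(x,y)\cos(\pi x/h_0)$ and $H_k=H_{k-1}\circ S_k^{-1}$. When each $H_k$ is written in level-$k$ coordinates, this reads
\[
H_k(b,a)=H_{k-1}\bigl(a-\zeta_k(b),\,b\bigr).
\]

\begin{lemma}[Mixing]\label{lem:mix}
For large $J$ there is a continuous compactly supported function $g$ with $|g|\le0.1$ such that $\int\varphi H_k\to\int\varphi g$ for every continuous $\varphi$.
\end{lemma}

\begin{proof}
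We control integrals along short segments, and then compare local averages at consecutive levels.

\paragraph{Step 1: Line integrals are stable.}
We claim the following. Let $I$ be an interval with $|I|\le3h_k$, let $\alpha,\tilde\alpha$ be affine functions with slopes in $[-1,1]$, and let $\epsilon=\sup_I|\alpha-\tilde\alpha|$. Then
\begin{equation}\label{eq:line}
\Bigl|\int_I\bigl(H_k(b,\alpha(b))-H_k(b,\tilde\alpha(b))\bigr)\,db\Bigr|\le\epsilon .
\end{equation}
For $k=0$ the left side is at most $6h_0\epsilon$.

For $k\ge1$, split $I$ into at most four intervals $I'$, of length at most $h_k$, on which $\zeta_k$ is affine. On $I'$, the functions $u=\alpha-\zeta_k$ and $\tilde u=\tilde\alpha-\zeta_k$ have slopes of the same sign and of absolute value in $[\Lambda_k-1,\Lambda_k+1]$. We have
\[
\int_{I'}H_k(b,\alpha(b))\,db=\frac1{|u'|}\int_{u(I')}H_{k-1}\bigl(v,u^{-1}(v)\bigr)\,dv,
\]
and likewise for $\tilde\alpha$. Put $K=u(I')\cap\tilde u(I')$, so that $|K|\le(\Lambda_k+1)h_k\le3h_{k-1}$. Using $|H_{k-1}|\le1$, we bound the difference of the two expressions by three terms.
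\begin{itemize}
\item The parts of $u(I')$ and $\tilde u(I')$ outside $K$ have total length at most $2\epsilon$. They contribute at most $2\epsilon/(\Lambda_k-1)$.
\item On $K$ we have $|u^{-1}-\tilde u^{-1}|\le\epsilon/(\Lambda_k-1)$. By induction, changing the integrand contributes at most $\epsilon/(\Lambda_k-1)^2$.
\item Changing the prefactor contributes at most $|K|\,|u'-\tilde u'|/|u'\tilde u'|\le|I'|\,|u'-\tilde u'|/|u'|\le2\epsilon/(\Lambda_k-1)$.
\end{itemize}
The total over the four intervals is at most $20\epsilon/99$. This proves \eqref{eq:line}.

\paragraph{Step 2: Local averages converge uniformly.}
In level-$k$ coordinates, define the continuous function
\[
g_k(b,a)=\frac1{2h_k}\int_0^{2h_k}H_k(b-r,a)\,dr .
\]
Over one period, the values of $\zeta_k$ are uniformly distributed on $[0,2h_{k-1}]$. So at the point with level-$k$ coordinates $(b,a)$,
\[
g_k-g_{k-1}=\frac1{2h_k}\int_0^{2h_k}\Bigl[H_{k-1}\bigl(a-\zeta_k(b-r),\,b-r\bigr)-H_{k-1}\bigl(a-\zeta_k(b-r),\,b\bigr)\Bigr]dr .
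\]
There are at most three monotone pieces. On each, substitute $v=a-\zeta_k(b-r)$ and apply \eqref{eq:line} at level $k-1$ with $\epsilon\le2h_k$. This gives $|g_k-g_{k-1}|\le3/\Lambda_k$. Also $|g_0|\le4h_0$, because the cosine is averaged over a full period.

Thus $g_k$ converges uniformly to a continuous $g$ with $|g|\le4h_0+\sum_k3/\Lambda_k\le0.1$. All supports lie within $O(h_0)$ of $[2,4]^2$. Finally, $\int\varphi\,(H_k-g_k)\to0$ by local uniform continuity of $\varphi$.
\end{proof}

\subsection{The clock}

For $m\ge J$, split $[(m+1)^{-4},m^{-4}]$ into $m+2$ intervals of equal length $\lambda_m\sim4m^{-6}$. Let $\phi_m$ consist of one symmetric tent on each interval, with alternating signs, and let it vanish elsewhere. The first and last tents have slopes $\pm1/2$. The $m$ inner tents have slopes $\pm1$.

An inner tent has area $\lambda_m^2/4$. The primitive $\Psi_m(b)=\int_{-\infty}^b\phi_m$ therefore vanishes outside the support of $\phi_m$, and it runs between $\pm\lambda_m^2/8$ on each inner tent. There, both $\phi_m^2$ and $|\Psi_m|$ integrate to $\lambda_m^3/12$. Hence
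\[
\omega_m:=\int\phi_m^2\sim\tfrac{16}3m^{-17},\qquad \int|\Psi_m|\le(1+3/m)\,\omega_m .
\]
For $j\ge J$ define
\[
c_j=\kappa\sum_{j\le m<j^2}\phi_m,\qquad f_j=\sum_{i\ge j}c_i,\qquad W_j(b)=\int_{-\infty}^bf_j,\qquad
\delta_j=\kappa^2\gamma_1(0)\sum_{m\ge j}(m-j+1)\,\omega_m .
\]
The function $c_j$ is $\kappa$-Lipschitz with finitely many pieces. The functions $c_j,f_j,W_j$ are supported in $[0,j^{-4}]$. The coefficient of $\kappa\phi_m$ in $f_j$ lies between $0$ and $m-j+1$, and equals $m-j+1$ when $m<j^2$. It follows that $f_jc_j\ge0$, that $j^{15}\delta_j$ tends to a positive constant, and that
\begin{equation}\label{eq:clock}
\begin{gathered}
\int f_jc_j\gamma_1=(1+o(1))\delta_j,\qquad \kappa\gamma_1(0)\int|W_j|\le(1+o(1))\delta_j,\\
\|c_j\|_\infty\lesssim j^{-6},\qquad \int c_j^2\lesssim j^{-16},\qquad \|W_j\|_\infty\lesssim j^{-11}.
\end{gathered}
\end{equation}
Here and below, $o(1)$ refers to $j\to\infty$, uniformly in $J$, $R$ and the block under consideration.

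\subsection{The run}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
We choose the blocks first and then build a target for which they are nearly optimal.

\paragraph{Step 1: Define the blocks.}
The blocks come in phases $k=1,2,\dots$. Phase $k$ consists of $N_k=\lceil\Lambda_k/\kappa\rceil$ shears in level-$k$ coordinates. We keep a counter $j_1$ for horizontal shears and a counter $j_2$ for vertical shears, both starting at $J$. A block of phase $k$ whose counter reads $i$ has
\[
s=1,\qquad t=c_i+\zeta_k^\circ/N_k,
\]
and it increases that counter by one. Here $\zeta_k^\circ$ equals $\zeta_k$ on those periods $[2lh_k,2(l+1)h_k]$ that lie in $[1,5]$, and vanishes elsewhere. The two summands are $\kappa$-Lipschitz with disjoint supports, so the block lies in $\Blk(L,\infty)$.

The sup norms of all the shifts sum to $O(J^{-5})$. Hence $F_n$ converges uniformly to a continuous map $F$ with $|F(z)-z|\lesssim J^{-5}$. Each $F_n$ preserves Lebesgue measure, and so does $F$.

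\paragraph{Step 2: Define the target.}
On $[1.25,4.75]^2$ the clock terms vanish and $\zeta_k^\circ=\zeta_k$. Along orbits that start in $[2,4]^2$, phase $k$ therefore acts as $S_k$. By Lemma~\ref{lem:mix}, $F_\#(H_0\,dz)=g\,dz$. Put
\[
U=H_0-g\circ F,\qquad p=(\gamma\circ F)\,(1+U/2).
\]
Then $|U|\le1.1$ and $F_\#(U\,dz)=0$. Consequently $F_\#p=\gamma$, and $p$ is a continuous positive probability density of finite loss.

Since $F_n$ preserves area, $\Loss(p_n)=\E_p[\log p-\log\gamma\circ F_n]$. Therefore
\[
\lim_n\Loss(p_n)=\KL(p\|\gamma\circ F)=\Loss(p)+O(J^{-5}).
\]
We have $|U|\ge0.4$ on at least half of $[2.5,3.5]^2$. By Pinsker's inequality, the limit is bounded below by a positive constant independent of $J$. For large $J$ it is thus at least $(1-\eta)\Loss(p)$. It remains to compare the gains.

\paragraph{Step 3: Describe the current density.}
Fix $n$, and let $T_n$ belong to phase $k$. Let $j_1,j_2$ be the counters just before $T_n$, and put $j=\min(j_1,j_2)$. Since the $N_k$ are nondecreasing, $|j_1-j_2|\le N_k\lesssim k^2$. Also $k^3\lesssim j\lesssim J+k^3$. Thus $\delta_{j_1}$ and $\delta_{j_2}$ are both $(1+o(1))\delta_j$. The total displacement still to come from the terms $\zeta^\circ$ is
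\[
O(h_{k-1})=O(e^{-J}50^{-k})=O(j^{-20}).
\]

Write $F\circ F_{n-1}^{-1}(z)=z+\Xi(z)$, so that $|\Xi|\lesssim j^{-5}$. Let $Z=[-2j^{-4},2j^{-4}]^2$. We claim that
\[
\Xi(x,y)=\bigl(f_{j_1}(y),f_{j_2}(x)\bigr)+O\bigl(j^{-10}+j^{-5}\mathbf 1_Z\bigr).
\]
On $Z$ this is immediate. If $|x|>2j^{-4}$, the first coordinate never enters $[0,j^{-4}]$ at a later time. So no vertical clock term acts, $f_{j_2}(x)=0$, and $y$ moves by $O(j^{-20})$ in total. The horizontal clock terms then add up to $f_{j_1}(y)$, with an error of order $\sum_i\min(j^{-20},i^{-6})\lesssim j^{-10}$. The case $|y|>2j^{-4}$ is symmetric.

Now $p_{n-1}=\mu+\nu$, where $\mu(z)=\gamma(z+\Xi(z))$ and $\nu=\frac12\mu\cdot(U\circ F_{n-1}^{-1})$. Expanding the exponential gives
\begin{equation}\label{eq:mu}
\frac\mu\gamma=1-xf_{j_1}(y)-yf_{j_2}(x)+O\Bigl(\bigl(j^{-10}+j^{-5}\mathbf 1_Z\bigr)e^{2|z|}\Bigr).
\end{equation}

\paragraph{Step 4: Expand the gain of an arbitrary block.}
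Let $T\in\Blk(L,R)$ have coordinates $b=\theta_1x+\theta_2y$ and $a=\pm(\theta_2x-\theta_1y)$. Put $r=s-1$ and
\[
\|T\|^2=\int(r^2+t^2)(b)\,e^{-|b|}\gamma_1(b)\,db .
\]
The integrand in \eqref{eq:gain} is $\psi=\psi_1-\psi_2$, where
\[
\psi_1=r(1-a^2)-ta,\qquad \psi_2=r-\log(1+r)+\tfrac12(ra+t)^2\ge\tfrac12(ra+t)^2 .
\]
We estimate three contributions.

First, the map $z\mapsto z+\Xi(z)$ pushes $\nu$ forward to zero. The support of $\nu$ lies in $[1.5,4.5]^2$, where no clock term acts and $|\Xi|\lesssim j^{-20}$. By \eqref{eq:class}, $|t|\lesssim1+\|T\|$ on $[1,5]^2$, so $\psi$ is $O(1+\|T\|)$-Lipschitz there. Hence
\[
\int\psi\,\nu=\int\bigl(\psi(z)-\psi(z+\Xi(z))\bigr)\nu(z)\,dz=O\bigl(j^{-20}(1+\|T\|)\bigr).
\]

Second, $\mu\ge\gamma e^{-|z|-1/2}$. Integrating only over $|a|\le1$ gives $\int\psi_2\,\mu\ge c\|T\|^2$ with an absolute constant $c>0$.

Third, $\int\psi_1\gamma=0$. The area of $Z$ is $16j^{-8}$, so by the Cauchy--Schwarz inequality the error term in \eqref{eq:mu} contributes $O(j^{-9}\|T\|)$ to $\int\psi_1\mu$.

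Altogether,
\begin{equation}\label{eq:expand}
G_{p_{n-1}}(T)=M_1+M_2-\int\psi_2\,\mu+O\bigl(j^{-9}\|T\|+j^{-20}\bigr),
\end{equation}
where $M_1=-\int\psi_1\,xf_{j_1}(y)\,\gamma$ and $M_2=-\int\psi_1\,yf_{j_2}(x)\,\gamma$.

\paragraph{Step 5: Bound the best gain.}
Integration by parts in $y$ gives
\[
M_1=\iint W_{j_1}(y)\,x\gamma_1(x)\,\partial_y\bigl(\psi_1\gamma_1(y)\bigr)\,dx\,dy .
\]
The terms in which the derivative does not fall on a conditioner are $O(j^{-11}\|T\|)$, by \eqref{eq:clock} and the Cauchy--Schwarz inequality. The remaining part of $\partial_y\psi_1$ is $\theta_2\bigl(s'(1-a^2)-t'a\bigr)$.

On the support of $W_{j_1}$ we have $a=\pm\theta_2x+O(j^{-4})$. For a standard Gaussian $x$, we have $\E x^2=1$ and
\[
\E\bigl[|x|\,|1-\theta_2^2x^2|\bigr]\le(1-2\theta_2^2+3\theta_2^4)^{1/2}\le\sqrt2 .
\]
So \eqref{eq:clock} yields
\[
|M_1|\le\Bigl(\frac{\theta_2^2\Lip(t)+\sqrt2\,|\theta_2|\Lip(s)}\kappa+o(1)\Bigr)\delta_j+O(j^{-11}\|T\|).
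\]
The same bound holds for $M_2$ with $\theta_1$ in place of $\theta_2$. We insert both into \eqref{eq:expand}, and use $|\theta_1|+|\theta_2|\le\sqrt2$ and $Cj^{-9}\|T\|-c\|T\|^2\lesssim j^{-18}=o(\delta_j)$. This gives
\begin{equation}\label{eq:upper}
G_{p_{n-1}}(T)\le\Bigl(\frac{\Lip(t)+2\Lip(s)}\kappa+o(1)\Bigr)\delta_j .
\end{equation}
By \eqref{eq:class}, $\Delta_{L,R}(p_{n-1})\le(1+2/R+o(1))\,\delta_j$.

\paragraph{Step 6: Compute the gain of $T_n$.}
By symmetry, suppose that $T_n$ is horizontal. Then $\theta_1=0$, $r=0$ and $t=c_{j_1}+\zeta_k^\circ/N_k$. Both $\|T_n\|^2$ and $\int\psi_2\,\mu$ are $O(\int t^2)=O(j^{-16})$, which is $o(\delta_j)$. Step~5 with $\theta_1=0$ gives $M_2=o(\delta_j)$. Since $\psi_1=-x\,t(y)$, and $\zeta_k^\circ$ vanishes on the support of $f_{j_1}$,
\[
M_1=\int c_{j_1}f_{j_1}\gamma_1=(1+o(1))\delta_j .
\]
Thus \eqref{eq:expand} gives $G_{p_{n-1}}(T_n)=(1+o(1))\delta_j$.

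We have $j\ge J$ at every step, and $j\to\infty$ as $n\to\infty$. Taking $J$ large and comparing with Step~5 gives the stated inequality, with $\eta_n\le\eta$ and $\eta_n\to0$.
\end{proof}

\end{document}
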